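# Moving Caps on the Weight Matrix: Well-Conditioned Search Directions for Linear and Separable Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point codes sometimes cap the entries of the weight matrix, and Hough observed that the effect on convergence was unknown. We show that a constant cap can force $\Omega(1/\epsilon)$ Newton steps of length at most one on a two-arc shortest path problem. The remedy is to move the caps. Given a solvable linear program and an upper bound $\chi$ on the Dikin–Stewart–Todd constant $\bar\chi_A$, we construct a primal-dual method in which every weight matrix has condition number at most $1+25\chi^2$. It reaches relative residual $\epsilon$ in $O(\sqrt n\,\mathrm{polylog}(n\chi/\epsilon))$ Newton steps. Neither bound depends on the right-hand side, the costs, or degeneracy.

The underlying theorem holds for every separable convex program that has a primal-dual solution with known norm bounds. It also yields a matrix-free method that, given $\chi_A$, uses $O(\|A\|\chi_A)$ matrix-vector products up to logarithmic factors. This count has no explicit dependence on the dimension and requires no smoothness or strong convexity. Finally, we prove lower bounds for a class of regularized methods that includes ours. In that class a condition number of nearly $\chi^2$ is needed for a polylogarithmic number of subproblems, and our count $O(\log^2(1/\epsilon))$ is optimal for separable quadratic objectives when $e^{-\chi}\le\epsilon\le1/\chi$.

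**Contents**

1. Introduction
2. Holding the Caps Fixed
3. Moving the Caps
4. Solving the Subproblems
5. Narrowing the Window
6. Related Work
7. Conclusions

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$. Our starting point is the pair of linear programs

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{1}$$

Write $X=\mathrm{diag}(x)$ and $S=\mathrm{diag}(s)$, and let $e$ be the vector of ones. Norms are Euclidean unless marked otherwise, and $\kappa(\cdot)$ denotes the condition number. At a point with $Ax=b$ and $x,s>0$, the Newton step toward the central path point with parameter $\bar\mu$ satisfies

$$\Delta x=D\big(A^T(y+\Delta y)-c+\bar\mu X^{-1}e\big),\qquad A\Delta x=0,\tag{2}$$

where $D=S^{-1}X$. Eliminating $\Delta x$ leaves a weighted least-squares problem with normal matrix $ADA^T$.

As the iterates converge, $\kappa(D)$ generally tends to infinity. On near-degenerate problems this can defeat Cholesky factorization. Hough [13], building on Hough and Vavasis [14], showed that a dense pivoted orthogonal factorization still computes the step accurately. She also noted [13, §4.2] that the code LIPSOL imposes constant upper bounds on the entries of $D$, with unknown consequences for convergence.

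That remark leads to a basic question: how much ill-conditioning does an interior point method need? We show that the weights can be confined to a window whose relative width depends only on $A$, provided the window moves.

In §2 we show that a constant cap destroys polynomial convergence. The main theorem appears in §3. It reduces a separable convex program to $O(\log^2(1/\epsilon))$ regularized subproblems, on a schedule fixed in advance. In §4 these subproblems are solved by path-following and by a matrix-free method. Narrower windows and lower bounds are treated in §5, and earlier work is discussed in §6. Arithmetic is exact except where errors are explicitly allowed.

## 2 Holding the Caps Fixed

We measure the constraint matrix using the following result of Dikin [9], Stewart [21], and Todd [22].

**Theorem 1.** *As $D$ ranges over the positive definite diagonal matrices, the quantities*
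$$\chi_A=\sup_D\|(ADA^T)^{-1}AD\|,\qquad \bar\chi_A=\sup_D\|A^T(ADA^T)^{-1}AD\|$$
*are finite.*

Taking $D=I$ shows that $\|A\|\chi_A\ge1$ and $\|y\|\le\chi_A\|A^Ty\|$ for all $y$. Letting the weights outside a basis $B$ tend to zero shows that $\|A_B^{-1}\|\le\chi_A$. Orthonormalizing the rows of $A$ leaves $\bar\chi_A$ unchanged and makes $\chi_A=\bar\chi_A$. Its only effect on a weighted least-squares problem is a change of variables.

Now consider the shortest path problem with two parallel arcs,

$$\min\{(1+\nu)x_1+x_2:\ x_1+x_2=1,\ x\ge0\},\qquad \nu>0.\tag{3}$$

Here $\bar\chi_A=\sqrt2$, and the problem is near-degenerate when $\nu$ is small.

**Theorem 2.** *Start (3) at $x=(1/2,1/2)$. At each iteration choose any $s>0$, any $\bar\mu\in[0,x^Ts/2]$, and any weights $0<d_i\le\min(x_i/s_i,M)$. Compute $\Delta x$ from (2) with these weights, and take a step of length $\alpha\in[0,1]$ that keeps $x>0$. Then at least $1/(3M\nu)$ iterations are needed to bring the objective error below $\nu/3$.*

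**Proof:** Put $t=x_1-1/2$ and $d=(1/d_1+1/d_2)^{-1}\le M/2$. Solving (2) gives
$$t^+=\Big(1-\frac{2\alpha d\bar\mu}{x_1x_2}\Big)t-\alpha d\nu .$$
We have $1/d\ge s_1/x_1+s_2/x_2\ge2\bar\mu/\max_ix_i^2$. Hence $2d\bar\mu/(x_1x_2)\le\max_ix_i/\min_ix_i$, which is at most 2 when $|t|\le1/6$. In that range, $|t^+|\le|t|+M\nu/2$. The objective error is $\nu x_1$, so an error below $\nu/3$ requires $|t|>1/6$. $\square$

For a fixed cap $M$, the number of iterations is therefore exponential in the number of bits of $\nu$. The theorem concerns first-order Newton steps and does not cover the second-order correction used in LIPSOL.

## 3 Moving the Caps

It costs nothing to treat the more general problem

$$\min\{f(x):\ Ax=b\},\qquad f(x)=\sum_{i=1}^nf_i(x_i),\tag{4}$$

where each $f_i$ is closed, proper, and convex. We assume that there is a pair $(x^*,y^*)$ with $Ax^*=b$ and $A^Ty^*\in\partial f(x^*)$. We also assume that positive numbers

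$$\chi\ge\chi_A,\qquad\beta\ge\|x^*\|,\qquad\gamma_0\ge\|A^Ty^*\|\tag{5}$$

are given.

For (1), $f$ is $c^Tx$ plus the indicator function of $x\ge0$. In that case $g\in\partial f(x)$ means that $x$ and $s=c-g$ are nonnegative and complementary. If (1) is solvable and $b,c\ne0$, an optimal basis shows that we may take

$$\beta=\chi\|b\|,\qquad \gamma_0=\|A\|\chi\|c\|.\tag{6}$$

The *subproblem* with data $(\bar x,\bar y,\bar b,\rho,\delta)$, where $\rho,\delta>0$, is to minimize the proximal augmented Lagrangian [20]

$$\Phi(x)=f(x)+\frac\rho2\|x-\bar x\|^2+\bar y^T(\bar b-Ax)+\frac1{2\delta}\|\bar b-Ax\|^2 .$$

Call $x$ a *$\tau$-solution* if it comes with some $r\in\partial\Phi(x)$ such that $\|r\|\le\tau$. We attach to it the vectors

$$y=\bar y+(\bar b-Ax)/\delta,\qquad q=r-\rho(x-\bar x),\qquad g=A^Ty+q\in\partial f(x).\tag{7}$$

The connection with caps is derived in §4.1. For a linear program with $AA^T=I$, regularization replaces a weight $d_i$ by $(1/d_i+\rho)^{-1}+\delta$. This number lies in the window $[\delta,\delta+1/\rho]$, whose endpoints have ratio $1+1/(\rho\delta)$. The following algorithm holds that ratio fixed and repeatedly slides the window from large weights to small ones.

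**Algorithm: Moving Caps**

Given $0<\epsilon\le1/2$, set $N=\lceil\log_2(1/\epsilon)\rceil$, $J=2N+4$, $K=25\chi^2$, and
$$\rho_k=2^{k-1}\frac{\epsilon\gamma_0}{40\beta},\qquad\delta_k=\frac1{K\rho_k}\qquad(1\le k\le J).$$
Start with $\bar y=0$, $\bar b=b$, and $\gamma=\gamma_0$. Perform the following *sweep* $N$ times.

**Step 1:** Set $x_0=0$ and $\tau=\gamma/(20\sqrt J)$.

**Step 2:** For $k=1,\dots,J$, find a $\tau$-solution $x_k$ of the subproblem $(x_{k-1},\bar y,\bar b,\rho_k,\delta_k)$. Define $y_k,q_k,g_k$ by (7).

**Step 3:** Replace $(\bar y,\bar b,\gamma)$ by $(y_J,Ax_J,\gamma/2)$.

The output is $(x,y,q)=(x_J,y_J,q_J)$ from the last sweep.

**Theorem 3.** *Under assumption (5), the algorithm solves $N(2N+4)$ subproblems, each with $\rho\delta=1/(25\chi^2)$. Its output satisfies $A^Ty+q\in\partial f(x)$ and*
$$\|Ax-b\|\le\epsilon\beta/\chi,\qquad\|q\|\le\epsilon\gamma_0,\qquad|f(x)-f(x^*)|\le100\,\epsilon\beta\gamma_0.$$
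*Moreover, the exact solution $(x^\circ,y^\circ)$ of each subproblem satisfies*
$$\|x^\circ-\bar x\|\le\gamma/(2\rho),\qquad\|y^\circ-\bar y\|\le3\chi\gamma/2.\tag{8}$$

Separability enters only through the following observation. If $g\in\partial f(x)$ and $g'\in\partial f(x')$, then $(x-x')_i(g-g')_i\ge0$ for every $i$. The secant slopes can therefore serve as weights in Theorem 1.

**Lemma 1.** *Suppose $h,z\in\mathbb R^n$ satisfy $h_iz_i\ge0$ for all $i$. Let $u\in\mathbb R^m$ and $\rho,\delta>0$, and put $v=z-A^Tu$. Then*

*a)* $\ \|u\|\le\chi_A\|v\|+\|Ah+\delta u\|/\delta$, *and*

*b)* $\ \|v\|\le\rho\chi_A\|Ah\|+\|v+\rho h\|$.

**Proof:** By continuity we may assume that every $h_iz_i$ is positive. Then $h=Dz$ for a positive diagonal $D$.

For a), let $M=ADA^T$. Since $Ah+\delta u=ADv+(M+\delta I)u$,
$$u=(M+\delta I)^{-1}(Ah+\delta u)-\big[(M+\delta I)^{-1}M\big]M^{-1}ADv .$$
The bracketed matrix has norm at most one, and a) follows.

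For b), put $\tilde D=(D^{-1}+\rho I)^{-1}$, $\tilde M=A\tilde DA^T$, and $\xi=v+\rho h$. Then $h=\tilde D(A^Tu+\xi)$. Eliminating $u$ gives
$$h=\tilde DA^T\tilde M^{-1}Ah+W\xi,\qquad W=\tilde D-\tilde DA^T\tilde M^{-1}A\tilde D .$$
Thus $v=(I-\rho W)\xi-\rho\tilde DA^T\tilde M^{-1}Ah$. Now use $0\preceq W\preceq\tilde D\preceq I/\rho$ and $\|\tilde DA^T\tilde M^{-1}\|\le\chi_A$. $\square$

The second ingredient is a telescoping inequality. It prevents the dual residual from accumulating during a sweep, and it is the reason $K$ does not depend on $\epsilon$.

**Lemma 2.** *Within a sweep, put $u_k=y_k-\bar y$. For $2\le k\le J$,*
$$\|q_k\|^2-\frac{\|u_k\|^2}K\le\|q_{k-1}\|^2-\frac{\|u_{k-1}\|^2}K+\tau^2 .$$

**Proof:** Write $\Delta q=q_k-q_{k-1}$ and $\Delta u=u_k-u_{k-1}$. By (7) and $\delta_{k-1}=2\delta_k$,
$$\rho_k(x_k-x_{k-1})=r_k-q_k,\qquad\rho_kA(x_k-x_{k-1})=(2u_{k-1}-u_k)/K .$$
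Multiplying the monotonicity inequality $(g_k-g_{k-1})^T(x_k-x_{k-1})\ge0$ by $2\rho_k$ therefore gives
$$0\le2\Delta q^T(r_k-q_k)+2\Delta u^T(2u_{k-1}-u_k)/K .$$
The lemma follows on substituting the identities
$$\begin{aligned}
2\Delta q^T(r_k-q_k)&=\|q_{k-1}\|^2-\|q_k\|^2+\|r_k\|^2-\|\Delta q-r_k\|^2,\\
2\Delta u^T(2u_{k-1}-u_k)&=\|u_k\|^2-\|u_{k-1}\|^2-3\|\Delta u\|^2.\qquad\square
\end{aligned}$$

**Proof of Theorem 3:** We show by induction that two statements hold initially and after every sweep:

(i) there are $x'$ and $q'$ with $Ax'=\bar b$, $A^T\bar y+q'\in\partial f(x')$, and $\|q'\|\le\gamma$;

(ii) $\|\bar b-b\|\le\epsilon\beta/\chi$.

Initially we take $x'=x^*$ and $q'=A^Ty^*$. Now consider one sweep. Since $\gamma\ge\epsilon\gamma_0$ during every sweep, we have $4\rho_1\beta\le\gamma/10$.

Apply Lemma 1b) with $h=x_1-x^*$, $z=g_1-A^Ty^*$, $u=y_1-y^*$, and $\rho=\rho_1$. Then $v=q_1$, $v+\rho_1h=r_1-\rho_1x^*$, and $Ah=\bar b-b-\delta_1u_1$. By (ii),
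$$\|q_1\|\le\chi\|u_1\|/K+2\rho_1\beta+\tau .$$
Because $K\ge2\chi^2$, squaring yields $\|q_1\|^2\le\|u_1\|^2/K+16\rho_1^2\beta^2+4\tau^2$. Lemma 2 then gives, for every $k$,

$$\|q_k\|\le\frac{\|u_k\|}{5\chi}+4\rho_1\beta+\sqrt{J+3}\,\tau\le\frac{\|u_k\|}{5\chi}+\frac\gamma5 .\tag{9}$$

Next apply Lemma 1a) with $h=x_k-x'$, $z=g_k-A^T\bar y-q'$, $u=u_k$, and $\delta=\delta_k$. Here $v=q_k-q'$ and $Ah+\delta_ku_k=0$, so

$$\|u_k\|\le\chi(\|q_k\|+\gamma).\tag{10}$$

Together, (9) and (10) imply

$$\|q_k\|\le\gamma/2,\qquad\|u_k\|\le3\chi\gamma/2 .\tag{11}$$

Thus (i) holds after Step 3, with $x'=x_J$ and $q'=q_J$.

The sweep changes $\bar b$ by $-\delta_Ju_J$. The values of $\gamma$ sum to less than $2\gamma_0$, so the total change so far is at most
$$3\delta_J\chi\gamma_0=\frac{9.6\,\beta}{2^J\epsilon\chi}\le\frac{\epsilon\beta}{\chi}.$$
This proves (ii). After the last sweep, (i) and (ii) are the two residual bounds.

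The exact minimizer is an admissible choice of $x_k$, whatever $\tau$-solutions were chosen earlier. Applying (11) to that choice gives (8).

Finally, (11) gives $\|y\|\le3\chi\gamma_0$. In the last sweep $\gamma\le2\epsilon\gamma_0$, so $\|x\|\le\sum_k(\gamma/2+\tau)/\rho_k\le88\beta$. By convexity,
$$y^{*T}(Ax-b)\le f(x)-f(x^*)\le y^T(Ax-b)+q^T(x-x^*).$$
The left side is at least $-\epsilon\beta\gamma_0$, and the right side is at most $92\epsilon\beta\gamma_0$. $\square$

## 4 Solving the Subproblems

Fix a subproblem and put $R=\gamma/\rho$. By (8), $\|x^\circ-\bar x\|\le R$. The tolerance is $\tau=\rho R/(20\sqrt J)$, so only modest relative accuracy is required. The quadratic $\Phi-f$ has Hessian
$$H=\rho I+A^TA/\delta,\qquad\rho I\preceq H\preceq\Lambda I,\qquad\Lambda=\rho(1+K\|A\|^2).$$

### 4.1 A Path-Following Method

**Theorem 4.** *Suppose that (1) is solvable, $AA^T=I$, and $b,c\ne0$. Let $\chi\ge\bar\chi_A$ be given, let $0<\epsilon\le1/2$, and put $N=\lceil\log_2(\chi/\epsilon)\rceil$. There is a primal-dual method that takes*
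$$O\big(\sqrt n\,N^2\log(2n\chi N)\big)$$
*Newton steps and returns $(x,y,s)$ with*
$$x,s\ge0,\quad x^Ts=0,\quad\|Ax-b\|\le\epsilon\|b\|,\quad\|A^Ty+s-c\|\le\epsilon\|c\| .$$
*Each step solves one system with matrix $ADA^T$, where $D$ is diagonal and*
$$\kappa(ADA^T)\le\kappa(D)\le1+25\chi^2 .$$
*The conclusions remain true if each of these systems is solved with relative forward error at most $\eta=\big[400\sqrt{n(2N+4)}\,(1+25\chi^2)^2\big]^{-1}$.*

**Proof:** Apply Theorem 3 with (6) and with $\epsilon/\chi$ in place of $\epsilon$. It suffices to solve each subproblem in $O(\sqrt n\log(2n\chi N))$ steps. We adapt the short-step analysis of Kojima, Mizuno, and Yoshise [15], adding a quadratic term to the barrier so that a starting point is explicit.

On the orthant, $\Phi$ equals a quadratic $Q$ with Hessian $H$. Define
$$p=s-\nabla Q(x)-\mu(x-\bar x)/R^2 .$$
We maintain

$$x,s>0,\qquad\|XSe-\mu e\|\le\mu/4,\qquad\|p\|\le\mu/(4R).\tag{12}$$

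*A distance bound.* Let $x,s\ge0$ and $t=\|x-x^\circ\|/R$. We have $\nabla Q(x)^T(x-x^\circ)\ge0$ and $s^Tx^\circ\ge0$. Taking the inner product of the definition of $p$ with $x-x^\circ$ therefore gives

$$t^2-t\le s^Tx/\mu+tR\|p\|/\mu .\tag{13}$$

Under (12), this implies $t\le3\sqrt n$, and hence $\|x-\bar x\|\le4\sqrt nR$.

*The starting point.* Put $\mu=20\sqrt n\Lambda R^2$. Solve
$$XSe=\mu e,\qquad s=\nabla Q(\bar x)+\mu(x-\bar x)/R^2$$
for $x,s>0$. This amounts to $n$ scalar quadratic equations. Then $p=-H(x-\bar x)$, so $R\|p\|/\mu\le(t+1)/(20\sqrt n)$. Inequality (13) again gives $t\le3\sqrt n$. Thus $R\|p\|/\mu\le1/5$, and (12) holds.

*One step.* Let $\bar\mu=(1-1/(20\sqrt n))\mu$, and let $\bar p$ be $p$ with $\mu$ replaced by $\bar\mu$. The distance bound gives $\|\bar p\|\le0.45\mu/R$. Put
$$\bar\rho=\rho+\bar\mu/R^2,\quad\tilde D=(X^{-1}S+\bar\rho I)^{-1},\quad D=\tilde D+\delta I,\quad w=\bar\mu X^{-1}e-s+\bar p .$$
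The diagonal entries of $D$ lie in $[\delta,\delta+1/\rho]$, so $\kappa(D)\le1+K$. Let $\Delta y$ solve

$$ADA^T\Delta y=-A\tilde Dw,\tag{14}$$

and let the computed solution satisfy $\|\Delta\hat y-\Delta y\|\le\eta\|\Delta y\|$. Take the full step
$$\Delta x=\tilde D(w+A^T\Delta\hat y),\qquad\Delta s=X^{-1}(\bar\mu e-XSe-S\Delta x),$$
and replace $\mu$ by $\bar\mu$. Substitution, using $AA^T=I$, shows that the new value of $p$ is

$$p^+=\bar p+\Delta s-(\bar\rho I+A^TA/\delta)\Delta x=-A^T(ADA^T)(\Delta\hat y-\Delta y)/\delta .\tag{15}$$

Multiply the first equality by $\Delta x^T$ and complete the square. Since $\bar\rho\ge\bar\mu/R^2$,

$$\Delta x^T\Delta s\ge\frac{\|A\Delta x\|^2}\delta-\frac{R^2\|p^+-\bar p\|^2}{4\bar\mu}.\tag{16}$$

Define the scaled directions $v_1=(X^{-1}S)^{1/2}\Delta x$ and $v_2=(S^{-1}X)^{1/2}\Delta s$. Their sum is $(XS)^{-1/2}(\bar\mu e-XSe)$, so
$$\|v_1+v_2\|^2\le(0.3\mu)^2/(0.75\mu)=0.12\mu.$$

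Consider first the exact step. It has $p^+=0$, $A\Delta x=-\delta\Delta y$, and $\Delta x^T\Delta s\le\|v_1+v_2\|^2/4$. Therefore (16) gives $\delta\|\Delta y\|^2\le\mu/10$.

We take steps only while $\mu>\mu_*=\tau^2/(100n\Lambda)$. The choice of $\eta$ ensures $(1+K)\eta\le\sqrt{\mu_*\delta}/(2R)$. For the computed step, (15) now gives
$$\|p^+\|\le(1+K)\eta\|\Delta y\|\le\frac{\mu}{2\sqrt{10}\,R}\le\frac{\bar\mu}{4R} .$$
Using (16) once more,
$$\|v_1\|^2+\|v_2\|^2\le0.12\mu+\frac{(0.7\mu)^2}{2\bar\mu}\le0.38\mu .$$
Since $x_is_i\ge0.75\mu$, we get $|\Delta x_i|<x_i$ and $|\Delta s_i|<s_i$. The new complementarity error is the componentwise product of $v_1$ and $v_2$. Its norm is at most $0.19\mu\le\bar\mu/4$. Hence (12) is preserved.

*Termination.* The ratio of the initial $\mu$ to $\mu_*$ is $O(n^{3/2}K^2J)$. So $\mu\le\mu_*$ after $O(\sqrt n\log(2n\chi N))$ steps.

Now, for each $i$, set $s_i$ to zero if $s_i\le\Lambda x_i$, and set $x_i$ to zero otherwise. The resulting pair $(\hat x,\hat s)$ is nonnegative and complementary. Therefore $r=\nabla Q(\hat x)-\hat s\in\partial\Phi(\hat x)$. Both $\Lambda\|\hat x-x\|$ and $\|\hat s-s\|$ are at most $\sqrt{\Lambda x^Ts}$. Since $\tau\le\Lambda R$,
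$$\|r\|\le2\sqrt{1.25\,n\mu\Lambda}+(4\sqrt n+1/4)\mu/R\le\tau.\qquad\square$$

Both $\kappa(ADA^T)$ and $1/\eta$ are polynomial in $n\chi N$. Ordinary Cholesky factorization with $O(\log(2n\chi N))$ bits of precision is therefore accurate enough for (14), without pivoting or rank decisions. This statement concerns the linear solves. The iterates and right-hand sides must still be maintained accurately.

### 4.2 A Matrix-Free Method

A *proximal evaluation* minimizes $f(x)+\frac\Lambda2\|x-z\|^2$ for a given $z$. It splits into $n$ scalar problems. For (1), it is a shift followed by truncation at zero.

**Theorem 5.** *Under assumption (5), and given $\|A\|$, the conclusions of Theorem 3 can be attained with*
$$O\big(\|A\|\chi\,N^2\log(2\|A\|\chi N)\big),\qquad N=\lceil\log_2(1/\epsilon)\rceil,$$
*proximal evaluations, products with $A$ and $A^T$, and vector operations.*

**Proof:** A proximal gradient step $z\mapsto z^+$ for $\Phi$, with step size $1/\Lambda$, is nonexpansive and fixes $x^\circ$. It also supplies $r=(H-\Lambda I)(z^+-z)\in\partial\Phi(z^+)$. Thus

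$$\|r\|\le2\Lambda\|z-x^\circ\|,\qquad\Phi(z^+)-\Phi(x^\circ)\le2\Lambda\|z-x^\circ\|^2 .\tag{17}$$

Take one such step from $\bar x$ to obtain $z_0$. The accelerated proximal gradient method for strongly convex problems [4, Theorem 10.42] then produces points with
$$\Phi(z_l)-\Phi(x^\circ)\le\big(1-\sqrt{\rho/\Lambda}\big)^l\Big(\Phi(z_0)-\Phi(x^\circ)+\frac\rho2\|z_0-x^\circ\|^2\Big).$$
The last factor is at most $3\Lambda R^2$, and the left side is at least $\frac\rho2\|z_l-x^\circ\|^2$. After $O(\sqrt{\Lambda/\rho}\,\log(J\Lambda/\rho))$ iterations, $2\Lambda\|z_l-x^\circ\|\le\tau$. By (17), one more proximal gradient step yields a $\tau$-solution. Finally, $\Lambda/\rho=1+25\chi^2\|A\|^2$. $\square$

The linear dependence on $\|A\|\chi$ is unavoidable for methods built from matrix-vector products and componentwise operations that preserve zeros. This follows from the standard chain argument [17].

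Let $\chi\ge2$ and $\omega=1-1/\chi$. Let $A$ be square, with diagonal entries $1$ and subdiagonal entries $-\omega$. Let $b$ be the first unit vector and $c=0$. Then $\|A\|\chi_A\le2\chi$. After $k\le n-2$ products starting from $b$, the iterate is supported on its first $k+1$ coordinates. The inner product of $b-Ax$ with $(\omega^{k+1},\dots,\omega,1,0,\dots,0)$ is then $\omega^{k+1}$. Hence $\|Ax-b\|\ge\omega^{k+1}/\sqrt\chi$.

## 5 Narrowing the Window

In this section $AA^T=I$ and $\chi\ge\bar\chi_A$. We allow any $K\in[1,25\chi^2]$ and put $\lambda=\chi/\sqrt K$. As before, $N=\lceil\log_2(1/\epsilon)\rceil$.

**Definition 1.** *A $K$-method computes exact solutions $(x_k,y_k)$ of successive subproblems with $\bar b=b$ and $\rho_k\delta_k\ge1/K$. Each $\bar x$ lies in the span of the earlier $x_j$, and each $\bar y$ lies in the span of the earlier $y_j$. The output $(x,y)$ lies in the corresponding final spans. All parameters and coefficients may depend arbitrarily on the instance.*

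Replacing $(\bar y,\bar b)$ by $(\bar y+(\bar b-b)/\delta,\,b)$ does not change the solution of a subproblem. Also, by (7), each $Ax_k-b$ lies in the span of the $y_j$. With exact solves, the Moving Caps algorithm is therefore a $25\chi^2$-method.

**Theorem 6.** *Under assumption (5), some $K$-method attains the residual and objective bounds of Theorem 3 with $O(\lambda N^2\log(2\chi N))$ subproblems.*

**Proof:** Fix a subproblem of the Moving Caps algorithm, and put $\vartheta=5\lambda\ge1$. Starting from $(x,y)=(\bar x,\bar y)$, repeatedly replace $(x,y)$ by the exact solution for the data
$$\big(x+(\bar x-x)/\vartheta,\ \ y+(\bar y-y)/\vartheta,\ \ \bar b,\ \ \vartheta\rho,\ \ \vartheta\delta\big).$$
These steps are admissible because $\vartheta^2\rho\delta=1/K$. By (7), $(x^\circ,y^\circ)$ is a fixed point.

For two exact solutions with the same parameters, monotonicity of $\partial f$ and (7) give
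$$\rho\,\Delta x^T(\Delta x-\Delta\bar x)+\delta\,\Delta y^T(\Delta y-\Delta\bar y)\le0 .$$
So the solution is a nonexpansive function of the centers in the norm $(\rho\|x\|^2+\delta\|y\|^2)^{1/2}$. Our iteration therefore contracts this norm of the error by $1-1/\vartheta$. By (8), the initial error is at most $\gamma/\sqrt\rho$.

Suppose two consecutive errors are at most $E$. Let $g$ and $g^\circ$ be the subgradients in (7) at the later iterate and at the fixed point. Then $r=g-g^\circ+H(x-x^\circ)\in\partial\Phi(x)$, and
$$\|r\|\le\big(1/\sqrt\delta+2\vartheta\sqrt\rho+\|H\|/\sqrt\rho\big)E\le41\chi^2\sqrt\rho\,E .$$
Hence $O(\vartheta\log(2\chi N))$ iterations give a $\tau$-solution. $\square$

We now turn to lower bounds.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. Let $\chi\ge4$, $1\le K\le25\chi^2$, and $0<\epsilon\le1/16$. There are instances of (4), with dimension depending on $\chi$ and $\epsilon$, such that*
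$$AA^T=I,\quad\bar\chi_A\le\chi,\quad\|x^*\|\le\chi\|b\|,\quad\|A^Ty^*\|\le\chi^2\|b\|,$$
*and such that every $K$-method achieving $A^Ty+q\in\partial f(x)$ and $\max(\|Ax-b\|,\|q\|)\le\epsilon\|b\|$ solves at least*

*a) $c_0\lambda N$ subproblems, on a linear program with free and fixed variables;*

*b) $c_0\min\{\chi N,\ \lambda N^2/\log(2+\lambda)\}$ subproblems, on an instance with separable quadratic $f$.*

By a), a $K$-method with a polylogarithmic count needs $K\ge\chi^2$ up to polylogarithmic factors. For $K=25\chi^2$ and $e^{-\chi}\le\epsilon\le1/\chi$, part b) matches Theorem 3, run at accuracy $\epsilon/\chi^2$, to within a constant factor.

The proof uses a discrete form of the Bernstein–Walsh inequality [24].

**Lemma 3.** *Let $0<a\le1/4$, and let $T$ be a positive integer. There is a finite list $Z$ of points in $[a,1/2]$ with the following property. Suppose*
$$E(\zeta)=\frac{P(\zeta)}{\prod_{k=1}^t(1+\zeta/\sigma_k)},$$
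*where $P$ is a real polynomial, $\deg P\le t\le T$, $P(0)=1$, and $\sigma_k\ge a/50$. Then, for an absolute constant $C$,*
$$\frac1{|Z|}\sum_{\zeta\in Z}E(\zeta)^2\ge\frac12\exp\Big(-C\sum_{k=1}^t\Big(\sqrt{\frac a{a+\sigma_k}}+\sqrt a\Big)\Big).$$

**Proof:** The function $v(\zeta)=\big((a-\zeta)/(1/2-\zeta)\big)^{1/2}$ maps the complement of $[a,1/2]$ in the Riemann sphere conformally onto the right half-plane. So $w=(v-v(0))/(v+v(0))$ maps it onto the unit disk. The inverse map $\psi$ is rational, fixes 0, and takes the unit circle onto $[a,1/2]$.

The poles of $E\circ\psi$ in the closed disk are among the points $w_k=w(-\sigma_k)$, counted with multiplicity. Multiply by the Blaschke product with these zeros and apply the mean value property. This shows that the mean of $|E\circ\psi|^2$ on the circle is at least $\prod_k|w_k|^2$.

We have $|w_k|=(1-\ell_k)/(1+\ell_k)$, where $\ell_k=v(0)/v(-\sigma_k)$ satisfies
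$$\ell_k^2=\frac{a(1+2\sigma_k)}{a+\sigma_k}\le\frac a{a+\sigma_k}+2a,\qquad1-\ell_k^2=\frac{\sigma_k(1-2a)}{a+\sigma_k}\ge\frac1{102}.$$
Thus $-\log|w_k|=O(\ell_k)$. This proves the bound for the circular mean, without the factor $1/2$.

To discretize, scale $P$ to have unit coefficient norm, and allow $1/\sigma_k\in[0,50/a]$. The resulting functions form a compact set of nonzero continuous functions on $[a,1/2]$. Their circular mean squares have a positive minimum, and the Riemann sums converge uniformly over the set. We may therefore take $Z$ to be the images under $\psi$ of the roots of unity of a sufficiently high order. $\square$

**Proof of Theorem 7:** Take $Z$ from Lemma 3 with $a=2/\chi^2$ and $T=\lceil\chi N\rceil$. For $c_0\le1$, both claimed bounds are at most $T$. So we may assume that the method uses $t\le T$ subproblems.

In both instances $b=e$, and $A$ is block diagonal with $1\times2$ blocks $(\theta_1,\theta_2)$. The entries are positive, with $\theta_1^2+\theta_2^2=1$ and $\chi^{-2}\le\theta_1^2\le1/2$. On a block, $(ADA^T)^{-1}AD$ is a convex combination of $(1/\theta_1,0)$ and $(0,1/\theta_2)$. Hence $\bar\chi_A\le\chi$.

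*a)* Use one block for each $\zeta\in Z$, with $\theta_1^2=\zeta$. The first variable is free, the second is fixed at zero, and the cost is zero. The solution has first variable $1/\theta_1\le\chi$ and $y^*=0$.

Write the first variable as $\theta_1\xi$. A subproblem then reads
$$(\zeta/\rho+\delta)\,y=1+\delta\bar y-\zeta\bar\xi,\qquad\xi=\bar\xi+y/\rho .$$
Fix the scalars used in a run. By induction, $\xi$ and $y$ are rational functions of $\zeta$ that vanish at infinity and have denominator $\prod_k(\zeta+\sigma_k)$. Here $\sigma_k=\rho_k\delta_k\ge1/K\ge a/50$.

Lemma 3 applies to the primal residual $E=1-\zeta\xi$ and gives $\epsilon^2\ge\frac12\exp(-2Ct\sqrt{aK})$. Since $\sqrt{aK}=\sqrt2/\lambda$, part a) follows.

*b)* Use one block for each pair $(\zeta,\alpha)$, where $\zeta\in Z$ and $\alpha=2^{-j}$ with $0\le j<\lceil N/2\rceil$. Thus $\sqrt\epsilon\le\alpha\le1$. Set $\theta_1^2=\zeta-\chi^{-2}$. Give the block the objective $\frac12(\alpha_1x_1^2+\alpha_2x_2^2)$, where $\alpha_1=\alpha$ and $\alpha_2=\alpha(1+\chi^2)$. Then
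$$\theta_1^2/\alpha_1+\theta_2^2/\alpha_2=\chi^2\zeta/\alpha_2 .$$
So $y^*=\alpha_2/(\chi^2\zeta)\le\chi^2$ on each block. Also $x^*=DA^T(ADA^T)^{-1}b$, with $D$ the inverse Hessian, so $\|x^*\|\le\chi\|b\|$.

Write the two variables of a block as $\theta_i\xi_i$. A subproblem reads
$$\Big(\delta+\sum_i\frac{\theta_i^2}{\alpha_i+\rho}\Big)y=1+\delta\bar y-\sum_i\frac{\rho\theta_i^2\bar\xi_i}{\alpha_i+\rho},\qquad\xi_i=\frac{y+\rho\bar\xi_i}{\alpha_i+\rho}.$$
For fixed $\alpha$, the coefficient of $y$ is an increasing affine function of $\zeta$. It vanishes at $\zeta=-\sigma$, where

$$1+\chi^2\sigma=(1+\rho/\alpha)\big(1+\delta(\alpha_2+\rho)\big)\ge(1+u)(1+\lambda^2/u),\qquad u=\rho/\alpha .\tag{18}$$

In particular, $\sigma\ge1/K$. As in a), the output $y$ is a rational function of $\zeta$ that vanishes at infinity and has denominator $\prod_k(\zeta+\sigma_k)$. For each $\alpha$, Lemma 3 therefore applies to $E=1-\chi^2\zeta y/\alpha_2$.

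The dual residuals on a block are $q_i=\alpha_ix_i-\theta_iy$. Hence
$$E=(1-\theta_1x_1-\theta_2x_2)+\theta_1q_1/\alpha_1+\theta_2q_2/\alpha_2 .$$
If the method succeeds, the mean of $E^2$ over all blocks is at most $(\epsilon+\sqrt\epsilon)^2\le4\epsilon$.

On the other hand, (18) gives
$$\sqrt{a/(a+\sigma)}\le\sqrt2\min\{u^{-1/2},\ 1/\lambda,\ u^{1/2}/\lambda\}.$$
For one subproblem, $u$ runs through a geometric progression of ratio 2 as $\alpha$ varies. Splitting the sum at $u=1$ and $u=\max(1,\lambda^2)$ shows that these terms total $O(\log(2+\lambda)/\lambda)$. Now average the bound of Lemma 3 over the $\lceil N/2\rceil$ values of $\alpha$ and apply Jensen's inequality. For an absolute constant $C'$,
$$\log\frac1{8\epsilon}\le C't\Big(\frac{\log(2+\lambda)}{\lambda N}+\frac1\chi\Big).$$
This proves b). $\square$

## 6 Related Work

One response to ill-conditioning is to keep $D$ and change the linear algebra. This is the approach of Hough and Vavasis [14], Hough [13], and Bobrovnikova and Vavasis [5]. Monteiro, O'Neal, and Tsuchiya [16] showed that a basis chosen according to the weights preconditions $ADA^T$ to a condition number polynomial in $n\bar\chi_A$. Theorem 4 bounds the weights themselves and needs no weight-dependent basis or preconditioner.

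A second response is regularization [2, 10], usually based on Rockafellar's proximal method of multipliers [20]. The polynomial bound of Pougkakiotis and Gondzio [19] lets both regularization parameters vanish with $\mu$, so the window widens without limit. Cipolla and Gondzio [6] keep the parameters fixed and obtain convergence at a rate that depends on the instance. We fix the product of the parameters and vary their ratio.

Vavasis and Ye [23] obtained exact solutions in a number of interior point steps depending only on $A$. Their layered steps correspond to infinite weight ratios. Dadush, Natura, and Végh [8] reduced exact linear programming to $O(mn)$ approximate solves of auxiliary programs at accuracy $(n\bar\chi_A)^{-O(1)}$, together with exact linear algebra. Thus the principle that low-accuracy solves suffice is already known. Unlike these methods, ours does not terminate exactly. It provides the explicit bound $1+25\chi^2$ for every Newton system on the given constraints, and Theorem 3 covers all separable convex objectives.

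The closest predecessor of Theorem 5 is the first-order method of Cole, Hertrich, Tao, and Végh [7] for linear programs with bounded variables. Up to logarithmic factors, it uses $O(n^{1.5}m^2\|A\|_1^2\bar\kappa^3)$ gradient steps, where $\bar\kappa$ is a circuit imbalance measure of $[A\ \ {-I}]$. Since $\chi_A\le m\bar\kappa$ and $\|A\|\le\sqrt n\|A\|_1$, our bound is at most $O(\sqrt n\,m\|A\|_1\bar\kappa)$, again up to logarithms. The linear rates for restarted primal-dual methods [3] depend on $b$ and $c$ through a sharpness constant. Such dependence remains in Hinder's bound for totally unimodular matrices [11].

Several ingredients have precedents:

- Nesting primal refinement inside dual refinement appears in [7, 8].
- Proximity and scaling for separable convex objectives go back to Hochbaum and Shanthikumar [12].
- Recentered regularization with doubling weights is used by Allen-Zhu [1].
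- Cycling a parameter through a geometric range is familiar from alternating direction methods [18].

To our knowledge, the schedule of §3 and its analysis through Lemmas 1 and 2 are new.

## 7 Conclusions

A constant cap can make Newton path-following exponentially slow, even when $\bar\chi_A=\sqrt2$. A moving window of relative width $O(\bar\chi_A^2)$ gives a polynomial iteration bound on every solvable linear program. The same schedule solves separable convex programs at a rate governed by the constraint matrix, and within the class of Definition 1 the window cannot be made substantially narrower without losing the polylogarithmic count.

There are limits to these results. The constant $\bar\chi_A$ can be exponentially large in the input size. The method restarts its path-following for each subproblem, and its count is quadratic in $\log(1/\epsilon)$ where the classical count is linear. Theorem 7 shows that the square is necessary for $K$-methods on quadratic objectives in a range of accuracies, but it does not settle this for linear objectives or for other kinds of algorithm. We have not tested the method numerically.
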